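# A Square-Root Law for Fixed-Budget Pure Exploration of Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Problems

There are $n\ge2$ base arms and a known class $\mathcal M\subseteq2^{[n]}$ of at least two super arms. A pull of arm $e$ returns an independent sample from $N(w(e),1)$. We seek the maximizer $M_*$ of $w(M)=\sum_{e\in M}w(e)$, which is assumed unique, and we write $\Delta(M)=w(M_*)-w(M)$.

A *fixed-budget* algorithm makes at most $T$ pulls. A *$\delta$-correct* algorithm decides when to stop, and returns $M_*$ with probability at least $1-\delta$ on every instance.

Chen's note [1] leaves a gap between its upper and lower bounds that grows with the rank of the diff-set class. Later work found a sharper lower bound, $\mathrm{Low}$, but published guarantees still exceed it by a factor of up to $n$. We determine the worst-case exponent of this factor over classes with a polynomial-size dynamic program. **It is $1/2$ for fixed-budget algorithms and $1$ for $\delta$-correct algorithms.** We also prove the square-root upper bound for bipartite perfect matchings.

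**Definition 1** (Program). *A program of size $S$ is an acyclic circuit with $S$ gates, each producing a nonempty family of subsets of $[n]$.*

1. *An input gate produces $\{\emptyset\}$ or $\{\{e\}\}$.*
2. *A choice gate produces the union of its two input families.*
3. *A join gate with input families $\mathcal A,\mathcal A'$ produces $\{A\cup A':A\in\mathcal A,A'\in\mathcal A'\}$. All these unions must be disjoint.*

*The output gate produces $\mathcal M$. We write $\lambda=\log(S+n)$.*

These are the monotone circuits of Jerrum and Snir [6]. Reading choice as $\max$ and join as $+$ gives the usual dynamic program. An arm may occur at many gates.

**Example 1.** *Explore-$m$ and Explore-$m$-bandits from [1] have programs of size $O(nm)$ and $O(n)$. Knapsack with integer sizes and capacity $K$ has size $O(nK)$. Matchings and independent sets in graphs of bounded treewidth have polynomial size.*

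**Example 2** (Paths). *The paths between two given vertices of an acyclic digraph with $n$ arcs have a program of size $O(n)$.*

**Example 3** (Perfect Matching). *A flow class consists of all arc sets of a digraph that have a prescribed value of out-degree minus in-degree at every vertex. The perfect matchings of a bipartite graph form a flow class. Flow classes need not have small programs.*

### 1.2 Hardness

**Definition 2.** *For an allocation $\tau\in[0,\infty)^n$, with $1/0=\infty$, let*
$$\gamma(w,\tau)=\min_{M\ne M_*}\frac{\Delta(M)^2}{\sum_{e\in M\triangle M_*}1/\tau_e},\qquad \mathrm{Low}=\min\Big\{\sum_e\tau_e:\gamma(w,\tau)\ge1\Big\}.$$
*We denote a minimizing allocation by $\tau^*$.*

For $\delta<0.1$, every $\delta$-correct algorithm makes $\Omega(\mathrm{Low}\log(1/\delta))$ pulls in expectation [3].

Let $\Delta_e$ be the least $\Delta(M)$ with $e\in M\triangle M_*$, and let $\mathbf H=\sum_e\Delta_e^{-2}$ be the hardness in the lower bound of [1]. For any diff-set class $\mathcal B$,
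$$\mathbf H\le\mathrm{Low}\le\mathrm{rank}(\mathcal B)\,\mathbf H.$$
The first inequality holds because $\tau_e^*\ge\Delta_e^{-2}$. For the second, take $\tau_e=\mathrm{rank}(\mathcal B)/\Delta_e^2$ and decompose each difference on $\mathcal B$.

Throughout, $C$ is a sufficiently large universal constant, which may change between statements.

**Lemma 1** (Splitting). *Let $\alpha_1,\dots,\alpha_k>0$ sum to one. From $\hat w\sim N(w,1/\tau)$ one can generate independent variables $\hat w_i\sim N(w,1/(\alpha_i\tau))$.*

*Proof.* Draw independent $Z_i\sim N(0,1/(\alpha_i\tau))$. Then $\bar Z=\sum_i\alpha_iZ_i\sim N(0,1/\tau)$ is independent of $(Z_i-\bar Z)_i$. Set $\hat w_i=\hat w+Z_i-\bar Z$. $\square$

### 1.3 Fragments and their diff-sets

A *derivation* from a gate is a tree obtained by unfolding the circuit, keeping one input at each choice and both inputs at each join. Its leaves carry distinct arms.

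We may assume that every gate producing only $\emptyset$ is an input. A non-input gate then occurs at most once in a derivation, since two occurrences would put a common arm on both sides of a join. Hence a derivation has at most $2S+1$ nodes.

**Definition 3** (Fragment). *A fragment of state $(g,h)$ is a partial derivation from gate $g$ with exactly one unexpanded node, the hole, labelled $h$. A fragment of state $(g,\bot)$ has no hole. The size of a fragment is its number of nodes other than the hole. Let $\mathcal F(q)$ be the family of arm sets of fragments of state $q$.*

Thus $\mathcal F(g,g)=\{\emptyset\}$, and $\mathcal M=\mathcal F(q_0)$ for $q_0=(\text{output},\bot)$.

**Definition 4** (Rule). *A rule for state $(g,h)$ chooses a gate $u$. It takes a fragment of state $(g,u)$ and fills its hole as follows.*

1. *If $u$ is an input and $h=\bot$, it inserts that input.*
2. *If $u$ is a choice, it picks an input $v$ and attaches a fragment of state $(v,h)$.*
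3. *If $u$ is a join, it orders the inputs as $v,v'$ and attaches fragments of states $(v,h)$ and $(v',\bot)$.*

Each state has at most $2S$ rules, and each rule has at most three child states. Applied to any members of the child families, a rule gives a member of $\mathcal F(g,h)$ as a disjoint union.

The next lemma is the classical balancing argument of Ruzzo [7] and Valiant et al. [8]. Let $D=2\lceil\log_2(2S+2)\rceil$.

**Lemma 2.** *Every $M\in\mathcal M$ has a parse: a tree of rule applications that produces $M$, with root state $q_0$, leaves of the form $(g,g)$, depth at most $D$, and at most $2S+1$ internal nodes.*

*Proof.* Start from a derivation of $M$, and split each fragment of size $s\ge1$ by a rule.

If there is no hole, split at the lowest node whose subtree has size greater than $s/2$. All parts have size at most $s/2$.

If there is a hole, split at the lowest such node among the ancestors of the hole. All parts have size at most $s/2$, except possibly one that has no hole.

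Sizes therefore halve every two levels. Each split consumes one node of the derivation. $\square$

Fix a parse of $M_*$. For a node $z$, let $q_z$ be its state and $M_z\subseteq M_*$ the set it produces. Its *level* is $D$ minus its depth.

**Lemma 3.** *For every $A\in\mathcal F(q_z)$, the set $M=(M_*\setminus M_z)\cup A$ belongs to $\mathcal M$, and $M\triangle M_*=A\triangle M_z$. If neither of two nodes $z,z'$ is an ancestor of the other, then no arm occurs in both $\mathcal F(q_z)$ and $\mathcal F(q_{z'})$.*

*Proof.* Substitute arbitrary members of these families at $z$, or at both $z$ and $z'$. The rules above them still produce a member of $\mathcal M$ as a disjoint union. $\square$

## 2 Algorithm and Main Results

### 2.1 Algorithm

The first procedure runs the balanced program with an independent estimate at each level. It then allows a few of its decisions to be revised.

**Procedure** $\mathsf{List}(\hat w_1,\dots,\hat w_D;J)$.

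1. Set $A_\ell(g,g)=\emptyset$ for all $\ell$ and $g$. All other entries $A_0(q)$ are undefined.
2. For $\ell=1,\dots,D$ and each other state $q$, apply every rule for $q$ to the entries $A_{\ell-1}$ of its child states, when these are defined. Call the results *candidates*. Let $A_\ell(q)$ be a candidate of largest $\hat w_\ell$-weight, if there is one.
3. Start from $q_0$ at level $D$ and apply at most $J$ rules, each producing children one level lower. Fill each unexpanded node of state $q$ and level $\ell\ge0$ with $A_\ell(q)$, which must be defined. Return the family $\mathcal L_J\subseteq\mathcal M$ of all sets obtainable in this way.

A tree in step 3 has at most $3J+1$ nodes. Listing them in preorder gives
$$|\mathcal L_J|\le(2S+1)^{3J+1}.\tag{1}$$

The second procedure is a variant of the design-halving algorithm of [4]. For $\mathcal Z\subseteq\mathcal M$, define
$$\rho(\mathcal Z)=\min_p\max_{M,M'\in\mathcal Z}\sum_{e\in M\triangle M'}1/p_e,$$
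where $p$ ranges over probability vectors. Let $R=\lfloor2\log_2n\rfloor+1$.

**Procedure** $\mathsf{Select}(\mathcal Z)$. Repeat the following until one set remains, and return it.

1. Let $p$ attain $\rho(\mathcal Z)$. Pull each arm $e$ exactly $\lceil p_eT/(4R)\rceil$ times.
2. Sort $\mathcal Z$ by decreasing empirical weight, using only these pulls. Unpulled arms count as zero.
3. Keep the longest prefix whose $\rho$-value is at most $\rho(\mathcal Z)/2$.

**Main algorithm.**

1. Input: a program, a budget $T$ and a target error $\delta$. Set $h=\lceil\sqrt n\rceil$ and $j=\lceil\log_2(6/\delta)\rceil$.
2. Pull every arm $m=\lfloor T/(2n)\rfloor$ times. Split the sample means into $D$ estimates of equal variance by Lemma 1.
3. Compute $\mathcal L=\mathsf{List}(\hat w_1,\dots,\hat w_D;(h+j)D)$.
4. Return $\mathsf{Select}(\mathcal L)$.

### 2.2 Main results

**Theorem 1.** *Let $\mathcal M$ have a program of size $S$, and let $\delta\in(0,1/2)$. If*
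$$T\ge C\lambda^3\big(\sqrt n+\log(1/\delta)\big)\,\mathrm{Low}+Cn\lambda,$$
*then the main algorithm makes at most $T$ pulls and returns $M_*$ with probability at least $1-\delta$.*

**Theorem 2.** *For every flow class on $n$ arcs and every $\delta\in(0,1/2)$, there is a fixed-budget algorithm that returns $M_*$ with probability at least $1-\delta$ whenever*
$$T\ge C\sqrt n\,(\log n)^5\log(1/\delta)\,\mathrm{Low}+Cn\log n.$$

Neither algorithm is given $\mathrm{Low}$ or any gap. We do not claim that either runs in polynomial time.

Section 4 shows that the exponent $1/2$ in Theorem 1 is optimal over polynomial-size programs, and that $\delta$-correct algorithms need exponent $1$. We do not show that $1/2$ is optimal for flow classes. Section 6 gives a polynomial-time rule for programs when the allocation is fixed in advance.

**Earlier work.** Up to logarithms, the algorithms of [1, 2] use $\mathrm{rank}(\mathcal B)^2\mathbf H$ pulls, and that of [3] uses $\mathrm{Low}\log|\mathcal M|$. The best published general fixed-budget guarantee we know is that of Katz-Samuels et al. [4]. It scales with $\mathrm{Low}$ plus an optimized squared Gaussian width.

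All three bounds can be of order $n\,\mathrm{Low}$, even for paths. Take a chain of $k$ pairs of parallel arcs of weight zero, and one arc of weight $\Delta>0$ bypassing the chain. Then $n=2k+1$ and $\mathrm{Low}=O(n^2/\Delta^2)$, while each of the three bounds is $\Omega(n^3/\Delta^2)$.

For unrestricted classes the factor $n$ is necessary; see [3] and Remark 1. Balagopalan et al. [5] show that fixed budget is no harder than fixed confidence, up to logarithms. Theorems 1 and 4 show that for dynamic programs it can be polynomially easier.

## 3 Proof of Main Results

The key lemma lets a set $X$ of arms be sampled far too little. Each such arm costs at most $D$ revisions.

**Lemma 4.** *Let the variables $\hat w_\ell(e)\sim N(w(e),1/\tau_e)$ be independent. Suppose $X\subseteq[n]$ and $\beta>0$ satisfy*
$$\Delta(M)^2\ge\beta\sum_{e\in M\triangle M_*}1/\tau_e\tag{2}$$
*for every $M\in\mathcal M$ that agrees with $M_*$ on $X$. Then, for integers $j\ge1$ and $J\ge(|X|+j)D$,*
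$$\Pr[M_*\notin\mathcal L_J]\le3\big(6S^2\exp(-\beta/2)\big)^j.$$

*Proof.* Call a parse node $z$ of level $\ell$ *wrong* if $A_\ell(q_z)\ne M_z$. Call it a *mistake* if it is wrong and none of its proper descendants is wrong. Leaves are never wrong.

Suppose there are $k$ mistakes. Expand them and their ancestors according to the parse of $M_*$. This uses at most $kD$ rules, and no unexpanded node is wrong. Hence $M_*\in\mathcal L_{kD}$, and it remains to bound $k$.

At a mistake $z$, the set $M_z$ is a candidate. The chosen candidate $A\ne M_z$ therefore satisfies $\hat w_\ell(A)\ge\hat w_\ell(M_z)$.

**Case (1): $A\triangle M_z$ meets $X$.** No mistake is an ancestor of another. By Lemma 3, the sets $A\triangle M_z$ of different mistakes are disjoint. So this case occurs at most $|X|$ times.

**Case (2): $A\triangle M_z$ avoids $X$.** For every internal node $z$, let $E_z$ be the event that some candidate $A\ne M_z$ at its state and level has $(A\triangle M_z)\cap X=\emptyset$ and $\hat w_\ell(A)\ge\hat w_\ell(M_z)$. The number of mistakes in this case is at most $N=\sum_z1_{E_z}$.

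Condition on $\hat w_1,\dots,\hat w_{\ell-1}$. This fixes all candidates at level $\ell$. By Lemma 3, Eq. (2) and the Gaussian tail bound, each event $E_z$ at this level has probability at most $p=2S\exp(-\beta/2)$. These events involve disjoint sets of arms, so they are conditionally independent. Conditioning one level at a time gives, for $y\ge1$,
$$\mathbb E[y^N]\le(1+yp)^{2S+1}.$$
Take $y=1/((2S+1)p)$. If $y<1$, the lemma is trivial. Otherwise Markov's inequality gives $\Pr[N\ge j]\le3((2S+1)p)^j$, and $2S(2S+1)\le6S^2$. $\square$

**Lemma 5.** *Let $M_*\in\mathcal L\subseteq\mathcal M$ and $T\ge4Rn$. Then $\mathsf{Select}(\mathcal L)$ makes at most $T/2$ pulls and errs with probability at most*
$$R\,|\mathcal L|\exp\Big(-\frac{T}{32R\,\mathrm{Low}}\Big).$$

*Proof.* If $|\mathcal Z|\ge2$, then $1\le\rho(\mathcal Z)\le n^2$. So there are at most $R$ rounds on any list, each with at most $T/(4R)+n\le T/(2R)$ pulls.

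The design $\tau^*/\mathrm{Low}$ shows that every $\mathcal Z'\subseteq\mathcal M$ satisfies
$$\rho(\mathcal Z')\le2\,\mathrm{Low}\max_{M\in\mathcal Z'}\Delta(M)^2.$$
Suppose $M_*$ is discarded in a round with $\rho(\mathcal Z)=\rho$. Let $\mathcal Z'$ be the kept prefix together with the next set. Then $\rho(\mathcal Z')>\rho/2$, so some $M$ ranked ahead of $M_*$ has $\Delta(M)^2>\rho/(4\,\mathrm{Low})$.

The estimate of $\Delta(M)$ has variance at most $4R\rho/T$. Each such $M$ is therefore ranked ahead with probability at most $\exp(-T/(32R\,\mathrm{Low}))$. Sum over sets and rounds. $\square$

*Proof of Theorem 1.* Let $X=\{e:\tau_e^*>\mathrm{Low}/h\}$. Since $\sum_e\tau^*_e=\mathrm{Low}$, we have $|X|\le h$. Every $M$ that agrees with $M_*$ on $X$ satisfies
$$\Delta(M)^2\ge\sum_{e\in M\triangle M_*}\frac1{\tau_e^*}\ge\frac{h\,|M\triangle M_*|}{\mathrm{Low}}.\tag{3}$$
Each of the $D$ estimates has variance $D/m$ per arm, and $m\ge T/(4n)$. Hence Eq. (2) holds with
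$$\beta=\frac{mh}{D\,\mathrm{Low}}\ge\frac{T}{4\sqrt n\,D\,\mathrm{Low}}\ge2\log(12S^2).$$
By Lemma 4, $M_*\notin\mathcal L$ with probability at most $3\cdot2^{-j}\le\delta/2$.

By Eq. (1), $\log|\mathcal L|=O(\lambda^2(\sqrt n+\log(1/\delta)))$. Since $R=O(\lambda)$, Lemma 5 bounds the remaining error by $\delta/2$. Each stage uses at most $T/2$ pulls. $\square$

## 4 Lower Bounds

**Theorem 3.** *For every integer $t\ge4$ there is $c_t>0$ with the following property. For infinitely many $n$, there is a class with a program of size $n^{O(t)}$ such that, for arbitrarily large $B$, every algorithm with budget at most*
$$c_t\,n^{1/2-3/(2t)}B$$
*errs with probability at least $1/2$ on some instance with $\mathrm{Low}\le B$.*

**Theorem 4.** *For every integer $t\ge4$ there is $c_t>0$ with the following property. For infinitely many $n$, there is a class with a program of size $n^{O(t)}$ such that, for arbitrarily large $B$, every $0.1$-correct algorithm makes more than*
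$$c_t\,n^{1-3/t}B$$
*pulls with probability at least $1/2$ on some instance with $\mathrm{Low}\le B$.*

Since $B$ can be arbitrarily large, these bounds do not come from the cost of pulling each arm once. The construction hides a shift, as in the property-testing lower bound of Alon et al. [9]. Unions of disjoint blocks were used to study adaptivity in [10].

**Construction.** Let $k$ be large in terms of $t$. A *block* has $tk$ binary variables indexed by $[t]\times\mathbb Z_k$. A shift $s\in\mathbb Z_k^t$ partitions them into the $k$ *tuples*
$$\{(i,c+s_i):i\in[t]\},\qquad c\in\mathbb Z_k.$$
Let $P_s$ be the set of assignments with even parity on every tuple, and let $P=\bigcup_sP_s$.

Take $N\le k$ blocks. Variable $v$ of block $b$ has two arms, $(b,v,0)$ and $(b,v,1)$. The super arms are
$$M(b,x)=\{(b,v,x_v):v\in[t]\times\mathbb Z_k\},\qquad b\in[N],\ x\in P.$$
One parity constraint needs $O(t)$ gates. Joining over tuples and choosing over $s$ and $b$ gives a program of size $O(Ntk^{t+1})$.

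An assignment $z$ to all variables defines the means $w(b,v,a)=-\epsilon\,1\{a\ne z_{b,v}\}$. Thus $w(M(b,x))$ is $-\epsilon$ times the Hamming distance from $x$ to $z_b$. We compare two hypotheses, with $b_*\in[N]$ and $s$ drawn uniformly.

- $H_0$: all of $z$ is uniform, independently of $b_*$ and $s$.
- $H_1$: $z_{b_*}$ is uniform in $P_s$, and the other blocks are independent and uniform.

Call a block *far* if its distance from $P$ is at least $k/4$. For a uniform block, the distance from $P_s$ is $\mathrm{Binomial}(k,1/2)$. By Hoeffding's inequality, it is far except with probability $k^t\exp(-k/8)$.

Let $m$ be any positive integer. Set $\eta=k^{-1/t}/8$ and $\epsilon=\eta/\sqrt m$.

**Lemma 6.** *Suppose an algorithm makes at most $T_0=\eta^3tkN/\epsilon^2$ pulls. Then the joint laws of $b_*$ and its transcript under $H_0$ and $H_1$ are within total variation distance $1/4$.*

*Proof.* We simulate the pulls by reading few bits of $z$.

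For one variable, consider the first $m$ samples of both its arms. The two possible laws have Kullback–Leibler divergence $m\epsilon^2$, so their total variation distance is at most $\eta$. By maximal coupling, we can generate these samples while reading the bit only when an independent coin of bias at most $\eta$ lands heads.

If an arm is pulled more than $m$ times, we read its bit and generate further samples directly. This happens for at most $T_0/m=\eta tkN$ variables. The expected fraction of bits read is therefore at most $2\eta$.

Say that a *hit* occurs if all bits of some $s$-tuple of block $b_*$ are read. Under $H_1$, any set of bits containing no complete such tuple is uniform. So each execution without a hit has the same probability under both hypotheses, and it suffices to bound the probability of a hit under $H_0$.

Under $H_0$, the set of bits read is independent of $(b_*,s)$. Suppose it contains a fraction $u$ of block $b_*$. Each tuple has an independent uniform position in every row. By the AM–GM inequality, it is completely read with probability at most $u^t$. A hit thus has probability at most
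$$\min\{1,ku^t\}\le k^{1/t}u.$$
Taking expectations gives $2\eta k^{1/t}=1/4$. $\square$

*Proof of Theorem 3.* Take $N=k$, so that $n=2tk^2$. Under $H_1$, all blocks other than $b_*$ are far with probability $1-o(1)$ as $k\to\infty$. On this event, $M(b_*,z_{b_*})$ is the unique optimum.

To bound $\mathrm{Low}$, allocate $32t/(k\epsilon^2)$ to every arm and a further $2/\epsilon^2$ to each arm of block $b_*$.

- A competitor in block $b_*$ at Hamming distance $d\ge1$ has gap $d\epsilon$, and $\sum1/\tau_e\le d\epsilon^2$.
- A competitor in another block has gap at least $k\epsilon/4$. It differs from $M_*$ on $2tk$ arms, so $\sum1/\tau_e\le k^2\epsilon^2/16$.

Hence
$$\mathrm{Low}\le(4tk+64t^2k)/\epsilon^2\le B:=66t^2k/\epsilon^2.$$

Under $H_0$, the output lies in block $b_*$ with probability at most $1/k$. By Lemma 6, with budget $T_0$ it lies there under $H_1$ with probability at most $1/k+1/4$. So some instance with $\mathrm{Low}\le B$ has error at least $1/2$.

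Finally, $T_0/B=k^{1-3/t}/(512\cdot66\,t)$, and $B\to\infty$ as $m\to\infty$. $\square$

*Proof of Theorem 4.* Take $N=1$. Add one arm $o$ of mean $-k\epsilon/8$ and the super arm $\{o\}$, so that $n=2tk+1$.

If the block is far, then $M_*=\{o\}$ and all gaps are at least $k\epsilon/8$. A uniform allocation gives
$$\mathrm{Low}\le\frac{64(2tk+1)(tk+1)}{k^2\epsilon^2}\le B:=\frac{384t^2}{\epsilon^2}.$$
Under $H_1$, the unique optimum is $M(1,z)$. The event that the algorithm returns $\{o\}$ within $T_0$ pulls therefore has probability at most $0.1$ under $H_1$. By Lemma 6, applied to the truncated algorithm, it has probability at most $0.35$ under $H_0$.

Under $H_0$, the block is far with probability at least $0.95$. So with probability at least $0.95\cdot0.9-0.35>1/2$, the block is far and the algorithm makes more than $T_0$ pulls. Averaging gives one such instance, and $T_0/B=k^{1-3/t}/(512\cdot384\,t)$. $\square$

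**Remark 1.** Theorem 1 needs a structural assumption. Following [3], take $\exp(\Omega(n))$ sets with pairwise distance at least $n/4$. Give the arms of one set mean $\epsilon$ and all other arms mean $-\epsilon$. Then $\mathrm{Low}\le4/\epsilon^2$. Each pull carries at most $\epsilon^2/2$ nats about the chosen set, so Fano's inequality forces a budget of $\Omega(n\,\mathrm{Low})$.

## 5 Perfect Matching

For flow classes we build the list by an entropy argument. Say that a weight vector $W$ is *separated at* $M$ if
$$W(M)-W(M')\ge\sqrt{|M\triangle M'|}\quad\text{for all }M'\in\mathcal M.$$

In the next two lemmas, $\mathcal M$ is a flow class on at most $n$ arcs, and $(M,W)$ is a finitely supported random pair with $W$ separated at $M$. Put
$$x_e=\Pr[e\in M],\quad u_e=x_e(1-x_e),\quad V=\sum_eu_e,\quad Q=\sum_e\mathrm{Var}\,W(e).$$
Components are taken in the underlying undirected graph. The first proof uses region growing [11], and closes long paths inside a set of small diameter as in [12].

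**Lemma 7.** *There is an arc set $F$ with $u(F)\le CQ\log^2n$ such that every component of the remaining arcs has $u$-weight at most $3V/4$.*

*Proof.* Assume $V>0$ and let $G=\sqrt{QV}$. By separation and Cauchy–Schwarz,
$$0<\mathbb E\langle W,1_M-x\rangle\le G.$$
If $G>V/16$, then $V<256Q$ and we take all arcs for $F$. Assume therefore that $G\le V/16$.

Fix an outcome $(M_0,W_0)$ with $\langle W_0,1_{M_0}-x\rangle\le G$. Reverse the arcs of $M_0$ and give them cost $W_0(e)$. Give the other arcs cost $-W_0(e)$.

Each directed cycle is a feasible exchange at $M_0$. Decomposing into cycles shows that every closed walk with $\ell$ arcs costs at least $\sqrt\ell$. Vertex potentials then give costs $c\ge0$ with the same totals on closed walks. The vector $f=|x-1_{M_0}|$ is a circulation in this digraph, with $f\ge u$ and $\langle c,f\rangle\le G$.

Let $L=\log(2n+1)$ and $r=V/(576GL)$. The *mass* of a vertex is the $u$-weight of its outgoing arcs. Balls are taken with respect to $c$, and there are at most $2n$ non-isolated vertices.

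**Part (1): Removing balls.** Start with $U=\emptyset$. Suppose $U$ has mass less than $V/4$, and some $v\notin U$ has an out-ball of radius $r$, in the whole graph, with mass at most $V/2$. In the graph induced outside $U$, choose an out-ball $K$ around $v$ of radius at most $r$ with
$$f(\text{arcs leaving }K)\le\frac Lr\Big(\frac G{2n}+\sum_{e\text{ with tail in }K}c_ef_e\Big).$$
Such a radius exists. The volume of a growing ball, started at $G/(2n)$, has derivative at least its outgoing $f$-weight and grows by a factor of at most $2n+1$.

Mark the arcs leaving $K$ and add $K$ to $U$. Treat in-balls symmetrically, and repeat while possible. The marked arcs have total $f$-weight at most $\kappa=2GL/r=1152QL^2$.

Let $Z$ be the complement of $U$. Order the vertices as follows: the in-balls in order of removal, then $Z$, then the out-balls in reverse order. Every backward arc between different parts is marked. Since $f$ is a circulation, each of the two cuts bordering $Z$ has weight at most $2\kappa$.

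Let $F$ be the set of arcs between $U$ and $Z$. Then $u(F)\le f(F)\le4\kappa$. If $U$ has mass at least $V/4$, both sides have mass at most $3V/4$, and we are done.

**Part (2): The remaining set.** Otherwise, both balls around each vertex of $Z$ have mass greater than $V/2$. Any vertex of $Z$ therefore reaches any other at cost at most $2r$.

Let $\ell=\lceil16r^2\rceil$. A walk of $\ell$ arcs inside $Z$ can be closed at cost at most $2r$, so it costs at least $\sqrt\ell/2$.

Decompose $f$ into weighted directed cycles. A cycle inside $Z$ has length at most $4\sqrt\ell$ times its cost. For a cycle shorter than $\ell$ this follows from separation, and for a longer one from cutting it into walks of $\ell$ arcs.

The other cycles meet $Z$ in maximal paths, whose weights sum to at most $4\kappa$. Each such path has length at most $\ell-1$ plus $2\sqrt\ell$ times its cost. Hence the arcs inside $Z$ have $f$-weight at most
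$$4\sqrt\ell\,G+4\kappa(\ell-1)\le4G+144GLr\le V/2.$$
Since $u\le f$ and $U$ has mass less than $V/4$, the lemma follows. $\square$

**Lemma 8.** *The entropy of $M$, in nats, satisfies $\mathrm{Ent}(M)\le CQ\log^4n+1/16$.*

*Proof.* Reveal $M$ in rounds. Given the revealed arcs, each component of the unrevealed arcs carries a flow class, and the restriction of $W$ is separated at the restriction of $M$. Apply Lemma 7 to each component under the conditional law, and reveal $M$ on the resulting sets $F$.

By the law of total variance, the arcs revealed in one round have expected conditional $u$-weight at most $CQ\log^2n$.

For a fixed arc, consider the conditional $u$-weight of its component, counted as zero once the arc is revealed. Its expectation shrinks by a factor of at least $4/3$ per round, because conditioning does not increase expected variance. After $O(\log n)$ rounds, the unrevealed arcs have expected $u$-weight at most $1/(128\log(64n))$. Reveal them too.

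For every $\theta\in(0,1)$, a bit of variance $u$ has entropy at most $4u\log(1/\theta)+2\theta$. Take $\theta=1/(64n)$ and apply the chain rule, noting that each arc is revealed once. $\square$

**Lemma 9.** *There is $\Gamma=O(\log^5n)$ such that every flow class on at most $n$ arcs has a randomized decoder with the following property. If $w$ is separated at $M$, then on input $\sqrt\Gamma\,w+N(0,I)$ it returns $M$ with probability at least $7/8$.*

*Proof.* First draw $w$ from a finitely supported prior on separated vectors, and let $M$ be its optimum. Put $Y_s=\sqrt s\,w+N(0,I)$ and $\phi(s)=\mathrm{Ent}(M\mid Y_s)$.

The I–MMSE identity [13] states that $\frac d{ds}I(w;Y_s)=\frac12\mathbb E\|w-\mathbb E[w\mid Y_s]\|^2$. Subtracting the same identity conditioned on $M$ gives
$$\phi'(s)=-\tfrac12\,\mathbb E\big\|\mathbb E[w\mid Y_s,M]-\mathbb E[w\mid Y_s]\big\|^2.$$
Separation at $M$ is a convex condition, so $W=\mathbb E[w\mid Y_s,M]$ is separated at $M$. Apply Lemma 8 conditionally on $Y_s$. With $A=C\log^4n$, this gives $\phi\le-2A\phi'+1/16$.

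Since $\phi(0)\le n$, we get $\phi(\Gamma)\le1/8$ for $\Gamma=2A\log(16n)$. The posterior mode errs with probability at most the conditional entropy, so the Bayes error is at most $1/8$.

Randomized decoders form a convex, weak-* compact subset of $L^\infty(\mathbb R^n)^{\mathcal M}$, on which the error at each $w$ is affine and continuous. The minimax theorem gives a decoder with error at most $1/8$ on any finite set of separated vectors. Compactness gives one for all of them. $\square$

*Proof of Theorem 2.* Keep $h$, $j$ and $m$ from the main algorithm. Pull every arm $m$ times and split the means into $j$ estimates of variance $j/m$.

Fixing whether each of at most $h$ arcs is used leaves a flow class on the other arcs. For every feasible such restriction, run its decoder on each estimate, multiplied by $\sqrt{m/j}$. Let $\mathcal L$ collect the resulting super arms. Then $|\mathcal L|\le j(2n+1)^h$.

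One restriction fixes the set $X$ of Eq. (3) to agree with $M_*$. Our assumption on $T$ gives $mh\ge j\Gamma\,\mathrm{Low}$. By Eq. (3), the vector $w\sqrt{m/(j\Gamma)}$ is separated in this restricted class. Lemma 9 gives $\Pr[M_*\notin\mathcal L]\le8^{-j}\le\delta/2$.

Return $\mathsf{Select}(\mathcal L)$. Lemma 5 bounds its error by $\delta/2$. $\square$

## 6 Benchmark: fixed allocations

If arm $e$ is pulled a prescribed number $\tau_e\ge1$ of times, the benchmark is $\gamma(w,\tau)$. For programs, it can be approached with only an additive polylogarithmic loss.

**Theorem 5.** *Let $\mathcal M$ have a program of size $S$, and let $\varepsilon\in(0,1/2]$. For every such allocation, a randomized rule using $\mathrm{poly}(n,S,1/\varepsilon)$ arithmetic operations on the sample means has*
$$\Pr[\mathsf{Out}\ne M_*]\le\exp\Big(-\frac{1-\varepsilon}2\,\gamma(w,\tau)+\frac{C\lambda^3}\varepsilon\Big)$$
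*on every instance. Conversely, for every class, allocation and $\gamma>0$, every rule errs with probability at least $\Pr[N(0,1)>\sqrt\gamma]$ on some instance with $\gamma(w,\tau)=\gamma$.*

*Proof.* **Part (1): Upper bound.** Write $\gamma=\gamma(w,\tau)$. By Lemma 1, split the means into $D$ estimates with share $\varepsilon/D$ each and a final estimate with share $1-\varepsilon$.

Let $j=\lceil D/\varepsilon\rceil$. Use the first $D$ estimates to define $\mathcal L_{jD}$, and return its best member under the final estimate. This member is found by dynamic programming over level, state and number of rules used, without enumerating the list.

Apply Lemma 4 with $X=\emptyset$ and $\beta=\varepsilon\gamma/D$. Together with Eq. (1), it bounds the error by
$$3(6S^2)^j\exp(-\gamma/2)+(2S+1)^{3jD+1}\exp(-(1-\varepsilon)\gamma/2).$$
Since $D=O(\lambda)$, this gives the stated bound.

**Part (2): Lower bound.** Let $M,M'$ be adjacent vertices of the convex hull of $\mathcal M$, and let $a$ be a weight vector maximized exactly by these two sets. Put $d=1_M-1_{M'}$ and
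$$v_e=\frac{\sqrt\gamma\,d_e/\tau_e}{\sqrt{\sum_id_i^2/\tau_i}}.$$
For large $K$, the instances $Ka+v$ and $Ka-v$ have optima $M$ and $M'$, and both have $\gamma(w,\tau)=\gamma$. Their standardized mean vectors are at distance $2\sqrt\gamma$. Any test between them errs on one with probability at least $\Pr[N(0,1)>\sqrt\gamma]$. $\square$

**Corollary 1.** *Let $\mathcal M$ have a program of size $S$ and a diff-set class $\mathcal B$, and let $\Delta_{\min}$ be the smallest gap. Uniform sampling finds $M_*$ with probability at least $1-\delta$ using*
$$n+O\big(n\,\mathrm{rank}(\mathcal B)\,\Delta_{\min}^{-2}\,(\lambda^3+\log(1/\delta))\big)$$
*pulls and polynomial-time processing of the sample means.*

*Proof.* A difference that decomposes into $r$ diff-sets has gap at least $r\Delta_{\min}$ and contains at most $r\,\mathrm{rank}(\mathcal B)$ arms. So $m$ pulls per arm give $\gamma\ge m\Delta_{\min}^2/\mathrm{rank}(\mathcal B)$. Apply Theorem 5 with $\varepsilon=1/2$. $\square$

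The empirical maximizer does not achieve this. In the chain of Section 2.2, with $m$ pulls per arm, the best chain path has empirical weight $(1+o(1))k/\sqrt{\pi m}$. The bypass has weight $\sqrt{\gamma(k+1)/m}$. The empirical maximizer thus fails with probability tending to one when $\gamma\le k/10$, whereas Theorem 5 needs only $\gamma\ge C\log^3k$.

## References

[1] S. Chen. Pure exploration of combinatorial bandits. Note, 2014.

[2] S. Chen, T. Lin, I. King, M. R. Lyu and W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS, 2014.

[3] L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[4] J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[5] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

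[6] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. J. ACM, 1982.

[7] W. L. Ruzzo. Tree-size bounded alternation. J. Comput. Syst. Sci., 1980.

[8] L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. SIAM J. Comput., 1983.

[9] N. Alon, M. Krivelevich, I. Newman and M. Szegedy. Regular languages are testable with a constant number of queries. SIAM J. Comput., 2001.

[10] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[11] N. Garg, V. V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput., 1996.

[12] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
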